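# Which Marginal Prediction Sets Are Conditionally Valid in Linear Mixed Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous prediction sets for mixed parameters are calibrated by averaging over the random effects, but they are usually read as statements about the realized clusters. We determine when this reading is justified. Provided neither source of prediction error is negligible, a convex set around the best linear unbiased predictor is conditionally valid if and only if its coverage event is asymptotically uncorrelated with every quadratic function of the prediction errors. The criterion follows from a finite-sample, dimension-free bound whose exponent is optimal up to an absolute factor. Max-type and Tukey intervals satisfy it, also with estimated variance components. Dunnett intervals and the $\chi^2$-ellipsoid, for which conditional validity has been claimed, do not. For $u$ contrasts, the smallest attainable error is of order $u^{-1/2}\log u$. The main tool is a quantitative noise sensitivity inequality for log-concave functions.

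*Keywords and phrases.* Conditional coverage, simultaneous inference, mixed parameters, noise sensitivity, small area estimation.

## 1 Introduction

Since Henderson (1950), the linear mixed model (LMM) has been the standard tool for predicting cluster characteristics from few observations per cluster. It reads

$$
\mathbf y_i=\mathbf X_i\boldsymbol\beta+\mathbf Z_i\mathbf v_i+\mathbf e_i,\qquad \mathbf v_i\sim\mathcal N_q\{0,\mathbf G(\boldsymbol\delta)\},\quad \mathbf e_i\sim\mathcal N_{n_i}\{0,\mathbf R_i(\boldsymbol\delta)\},\qquad i=1,\dots,m. \tag{1}
$$

All $\mathbf v_i$ and $\mathbf e_i$ are independent, and $\boldsymbol\beta\in\mathbb R^p$, $\boldsymbol\delta\in\mathbb R^r$ with $p,q,r$ fixed. The targets are the mixed parameters $\mu_i=\mathbf l_i^t\boldsymbol\beta+\mathbf h_i^t\mathbf v_i$.

Coverage can be evaluated under the *marginal* law, which averages over $\mathbf v$, or under the *conditional* law, which holds $\mathbf v$ fixed. For a single cluster the two disagree. A marginal interval undercovers when the cluster effect is large and is accurate only on average over clusters (Wahba, 1983; Nychka, 1988). Sets that cover for every fixed $\mathbf v$ require other constructions (Beran and Dümbgen, 1998; Yu and Hoff, 2018).

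Kramlinger, Krivobokova and Sperlich (2023), henceforth KKS, raised an attractive possibility: a marginal set for many clusters at once might be conditionally valid without modification. They state this for the $\chi^2$-ellipsoid, with error $O(m^{-1/2})$. Other shapes are in use, such as the max-type intervals that Reluga et al. (2023) study under the marginal law. This raises the question addressed here. *For which shapes does marginal validity imply conditional validity?*

We answer it for all convex sets, that is, for all families of simultaneous intervals for linear combinations of the $\mu_i$. The only obstruction is correlation between the coverage event and a quadratic function of the prediction errors. The ellipsoid is defined by such a function and therefore fails. In particular, Theorems 1 and 3 of KKS do not hold as stated. The phenomenon they describe does occur for max-type and Tukey intervals.

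The problem is one of noise sensitivity. Benjamini et al. (1999) showed that a monotone Boolean function is noise sensitive exactly when its Fourier weight at degree one vanishes, and Keller and Kindler (2013) proved a polynomial bound. The Gaussian version of Keller et al. (2014) uses influences in a fixed basis, and gives only a sufficient condition for convex sets. De and Servedio (2019) and De et al. (2022) developed the analogy between monotone functions and convex sets, with Hermite coefficients of degree two as influences, and bounded these coefficients from below. We need an inequality in the other direction, in which degrees one and two control all higher degrees. We prove it in polynomial form, without symmetry and without a preferred basis.

Section 2 contains the main results. Section 3 applies them to the classical multiple comparison procedures, and Section 4 concludes. All proofs are in the Appendix.

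## 2 Conditional Validity of Marginal Sets

### Marginal Prediction Sets

Fix $\alpha\in(0,1/2)$. We write $\varphi$, $\Phi$ and $z_{1-\alpha}$ for the standard normal density, distribution function and quantile. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\preceq$ is the order of symmetric matrices.

Suppose first that $\boldsymbol\delta$ is known. Let $\tilde{\boldsymbol\mu}$ be the best linear unbiased predictor (BLUP) of $\boldsymbol\mu$, and assume that $\boldsymbol\Sigma_0=\operatorname{Cov}(\tilde{\boldsymbol\mu}-\boldsymbol\mu)$ is nonsingular. For a $u\times m$ matrix $\mathbf L$ of rank $u$, the standardized error

$$
\xi=(\mathbf L\boldsymbol\Sigma_0\mathbf L^t)^{-1/2}\mathbf L(\tilde{\boldsymbol\mu}-\boldsymbol\mu)
$$

is marginally $\mathcal N_u(0,I)$. A *marginal prediction set* is $\{\boldsymbol\mu:\xi\in K\}$, where $K$ is closed and convex with $\mathrm P(\xi\in K)=1-\alpha$. Equivalently, it is a family of simultaneous bounds

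$$
\mathbf c^t(\tilde{\boldsymbol\mu}-\boldsymbol\mu)\le t_{\mathbf c}\,(\mathbf c^t\boldsymbol\Sigma_0\mathbf c)^{1/2},\qquad \mathbf c\in\mathcal C, \tag{2}
$$

where $\mathcal C$ consists of nonzero vectors in the row space of $\mathbf L$. Its conditional coverage and root mean squared coverage error are

$$
\pi(\mathbf v)=\mathrm P(\xi\in K\mid\mathbf v),\qquad \Delta=\big[\mathrm E\{\pi(\mathbf v)-(1-\alpha)\}^2\big]^{1/2}.
$$

A sequence of sets is *conditionally valid* if $\Delta\to0$. This means that coverage is asymptotically nominal for all $\mathbf v$ outside an event of vanishing probability.

The design enters through $B=\operatorname{Cov}\{\mathrm E(\xi\mid\mathbf v)\}$, the share of the prediction variance due to conditional bias. Its extreme eigenvalues satisfy $0\le\rho_-\le\rho_+\le1$. We exclude the trivial case $B=0$.

### Conditional Coverage

Let $b=\mathrm E\{1_K(\xi)\xi\}$ and $H=\mathrm E\{1_K(\xi)(I-\xi\xi^t)\}$, and set

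$$
\kappa^2=|b|^2+\tfrac12|H|^2,\qquad \kappa_B^2=b^tBb+\tfrac12\operatorname{tr}(BHBH).
$$

The number $\kappa$ is the largest covariance between $1_K(\xi)$ and a polynomial in $\xi$ of degree at most two and variance one. It depends on the marginal law only, and $\kappa_B\ge\rho_-\kappa$.

**Theorem 1.** *There is an absolute constant $a\in(0,1)$ such that, in every model (1) and for every marginal prediction set,*

$$
\kappa_B\le\Delta\le\big\{\min(\kappa,\ \kappa_B/\rho_+)\big\}^{1-\rho_+^a}.
$$

*Hence, if $\rho_+$ stays away from one, conditional validity is equivalent to $\kappa_B\to0$. If also $\rho_-$ stays away from zero, it is equivalent to $\kappa\to0$.*

The lower bound is Bessel's inequality. The upper bound rests on the following result. For a function $g$ of $x\sim\mathcal N_n(0,I)$, let $W_k(g)$ be the squared norm of its Hermite component of degree $k$, and put $S_g(\rho)=\sum_{k\ge1}\rho^kW_k(g)$.

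**Theorem 2.** *Let $g:\mathbb R^n\to[0,1]$ be log-concave with $\mathrm Eg\ge1/2$. Then, with the same constant $a$ and for all $\rho\in(0,1)$,*

$$
S_g(\rho)\le\{W_1(g)+W_2(g)\}^{1-\rho^a}(\operatorname{Var}g)^{\rho^a}.
$$

The exponent $1-\rho^a$ is at least $a(1-\rho)$, and Section 3 shows that no exponent above $(1-\rho)/(1+\rho)$ is possible. It is thus optimal up to an absolute factor, and it tends to the optimal value one as $\rho\to0$.

The next result gives the smallest error that any shape can achieve.

**Theorem 3.** *Let $u\to\infty$ with $\rho_-$ and $1-\rho_+$ bounded away from zero. Then the infimum of $\Delta$ over all marginal prediction sets is of exact order $u^{-1/2}\log u$.*

In particular, no convex shape attains the parametric rate in root mean square. For symmetric $K$, the influence inequality of De et al. (2022) yields the weaker lower bound of order $u^{-1/2}(\log u)^{1/2}$.

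### Estimated Variance Components

In practice, (2) is used with the empirical BLUP $\hat{\boldsymbol\mu}=\tilde{\boldsymbol\mu}(\hat{\boldsymbol\delta})$, a covariance estimator $\widehat{\boldsymbol\Sigma}$ and critical values $\hat t_{\mathbf c}$. Let $\hat\pi(\mathbf v)$ be the resulting conditional coverage. We assume:

- **(A1)** $m\to\infty$ and $\sup_i n_i=O(1)$.
- **(B1)** The entries of $\mathbf X_i,\mathbf Z_i,\mathbf l_i,\mathbf h_i$ are bounded. The norms $|\mathbf h_i|$ and the eigenvalues of $\mathbf X^t\mathbf X/m$ are bounded away from zero.
- **(B2)** $\mathbf G$ and $\mathbf R_i$ are affine in $\boldsymbol\delta$ with bounded coefficients. At the true value, their eigenvalues are bounded away from zero.
- **(B3)** Under the marginal law, $|\hat{\boldsymbol\delta}-\boldsymbol\delta|$, $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|_{\mathrm{op}}$ and $\sup_{\mathbf c}|\hat t_{\mathbf c}/t_{\mathbf c}-1|$ are $O_p(m^{-1/2})$.

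The rates in (B3) are the usual ones for restricted maximum likelihood (REML); see Das et al. (2004).

**Theorem 4.** *Under (A1) and (B1)–(B3), if $\kappa\,(u/m)^{1/2}\to0$, then $\mathrm E|\hat\pi(\mathbf v)-\pi(\mathbf v)|\to0$.*

So the condition $\kappa\to0$ also makes estimation of $\boldsymbol\delta$ harmless. For $u=o(m)$, both directions of the criterion carry over to the feasible sets.

## 3 Examples

Consider the nested error model $y_{ij}=\mathbf x_{ij}^t\boldsymbol\beta+v_i+e_{ij}$ with variances $\sigma_v^2,\sigma_e^2$, and let $\mu_i$ be the conditional cluster means. Write $\boldsymbol\mu=\mathbf A(\mathbf X\boldsymbol\beta+\mathbf Z\mathbf v)$, and let $\mathbf M$ be the hat matrix of the BLUP. Then $\boldsymbol\Sigma_0=\sigma_e^2\mathbf A\mathbf M\mathbf A^t$ and $\operatorname{Cov}(\tilde{\boldsymbol\mu}\mid\mathbf v)=\sigma_e^2\mathbf A\mathbf M^2\mathbf A^t$. Hence $1-\rho_+$ is at least the smallest nonzero eigenvalue of $\mathbf M$, which gives

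$$
\rho_+\le\frac{\sigma_e^2}{\sigma_e^2+\sigma_v^2s^2\min_in_i}.
$$

Here $s$ is the sine of the smallest nonzero principal angle between the column spaces of $\mathbf X$ and $\mathbf Z$, with $s=1$ if all covariates are constant within clusters.

By the *balanced model* we mean the case of an intercept only and $n_i=n_0$. There, $B=(1-\gamma)I$ for contrasts, where $\gamma=\sigma_v^2/(\sigma_v^2+\sigma_e^2/n_0)$.

For finite families the criterion is easy to check.

**Proposition 1.** *Let (2) consist of finitely many distinct bounds with a common critical value $t$. Let $\lambda$ be the largest eigenvalue of the correlation matrix of their left-hand sides. Then $\kappa^2\le\lambda\,\varphi(t)(1+t)^3$.*

**Max-type and Tukey intervals.** Assume (A1), (B1) and (B2). The eigenvalues of $\boldsymbol\Sigma_0$ are then bounded away from zero and infinity. The errors $\tilde\mu_i-\mu_i$ are independent, apart from a term that comes from estimating $\boldsymbol\beta$ and is uniformly $O_p(m^{-1/2})$.

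For intervals for all $\mu_i$, this gives $\lambda=O(1)$ and $t^2\sim2\log m$. For all pairwise differences, $\lambda=O(m)$ and $t^2\sim4\log m$. The lower bound on $t$ holds because, for each $\varepsilon>0$, a fixed fraction of the clusters have variances within a factor $1+\varepsilon$ of each other. In both cases

$$
\kappa\le m^{-1/2+o(1)},\qquad \Delta\le m^{-(1-\rho_+^a)/2+o(1)}.
$$

Both procedures are therefore conditionally valid when $\rho_+$ stays away from one, and remain so under (B3).

**Sharpness of the exponent.** Take two-sided max-type intervals in the balanced model with known intercept, and put $\rho=1-\gamma$. Then $K$ is a cube and $\kappa=m^{-1/2+o(1)}$. Let $\zeta,\zeta'$ be standard normal with correlation $\rho$. We have $q_1=\mathrm P(|\zeta|>t)\asymp m^{-1}$ and $q_2=\mathrm P(|\zeta|>t,|\zeta'|>t)=m^{-2/(1+\rho)+o(1)}$. Therefore

$$
\Delta^2=(1-2q_1+q_2)^m-(1-q_1)^{2m},\qquad\text{so that}\qquad \Delta=\kappa^{(1-\rho)/(1+\rho)+o(1)}.
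$$

**Dunnett intervals.** In the balanced model, comparisons with a control use $\max_i|\zeta_i-\zeta_1|$ for independent standard normal $\zeta_i$. This equals $(2\log m)^{1/2}+|\zeta_1|+o_p(1)$. The coverage event is thus asymptotically $\{|\zeta_1|\le z_{1-\alpha/2}\}$, which is correlated with $(\zeta_1-\bar\zeta)^2$. Conditional validity fails although the number of comparisons grows.

**The ellipsoid.** If $K$ is a centered ball, then $b=0$ and $H$ is a multiple of $I$. As $u\to\infty$,

$$
\kappa=\frac{\mathrm E\{1_K(\xi)(u-|\xi|^2)\}}{(2u)^{1/2}}\to\varphi(z_{1-\alpha}),\qquad \kappa_B=\kappa\,\{\operatorname{tr}(B^2)/u\}^{1/2}.
$$

For contrasts in the balanced model with $\gamma=1/2$ and $\alpha=0.05$, the error $\Delta$ eventually exceeds five percentage points. By Theorem 4, the same holds with estimated variance components when $u=o(m)$. When $u=m$, estimation also distorts the marginal coverage.

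**Proposition 2.** *Consider the balanced model with $n_0\ge2$, REML estimates and the estimator $\widehat{\boldsymbol\Sigma}$ of KKS. With $\eta=(1-\gamma)/\gamma$,*

$$
\mathrm P\Big\{|\widehat{\boldsymbol\Sigma}^{-1/2}(\hat{\boldsymbol\mu}-\boldsymbol\mu)|^2\le\chi^2_{m,1-\alpha}\Big\}\to\Phi\bigg(\frac{z_{1-\alpha}}{\{1+\eta^2+(1-\eta)^2/(n_0-1)\}^{1/2}}\bigg)<1-\alpha .
$$

This contradicts Theorem 1 of KKS and, after averaging over $\mathbf v$, their Theorem 3. Their proofs discard a remainder of order $O_p(m^{1/2})$, which is also the order of the standard deviation of $\chi^2_m$.

At nominal level $0.95$, the limit is $0.933$ for $n_0=5$ and $\sigma_v^2=\sigma_e^2$, one of their simulation settings. It is $0.878$ for $n_0=2$ and $\sigma_e^2=2\sigma_v^2$.

## 4 Discussion

Whether a marginal set can be read conditionally depends on its shape, and the dependence is captured by the first two moments of the prediction errors on the coverage event. For joint statements about the realized clusters, this favors max-type and Tukey intervals over the ellipsoid.

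Our notion of validity concerns typical Gaussian effects. It does not extend to every $\mathbf v$ with the right empirical moments. A single effect of size $m^{1/4}$ is compatible with the moment conditions of KKS, yet drives the coverage of max-type intervals to zero. Also, when $u$ is of order $m$ and $\kappa\not\to0$, estimating $\boldsymbol\delta$ can matter at first order. We have treated that case only in Proposition 2.

The constant $a$ produced by the proof is too small for numerical use. We do not know whether Theorem 2 holds, up to logarithmic factors, with the exponent $(1-\rho)/(1+\rho)$ of the cube.

## Appendix

### Proofs

Constants $c,C>0$ may change from line to line. For $|s|\le1$, let $U_sg(x)=\mathrm E_z\,g\{sx+(1-s^2)^{1/2}z\}$ with $z$ standard normal. This operator multiplies the Hermite component of degree $k$ by $s^k$, so that $S_g(\rho)=\operatorname{Var}U_{\sqrt\rho}\,g$. Gaussian averages of this kind preserve log-concavity (Prékopa, 1973).

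#### Proof for Theorem 1

The vectors $\mathrm E(\xi\mid\mathbf v)$ and $\xi-\mathrm E(\xi\mid\mathbf v)$ are independent and Gaussian. Hence $\pi(\mathbf v)$ is distributed as

$$
g_B(x)=\mathrm E_z1_K\{B^{1/2}x+(I-B)^{1/2}z\},\qquad x\sim\mathcal N_u(0,I).
$$

In an eigenbasis of $B$, the Hermite coefficient of $g_B$ with index $(k_1,\dots,k_u)$ is that of $1_K$ times $\prod_iB_{ii}^{k_i/2}$. Thus $\kappa_B^2=W_1(g_B)+W_2(g_B)\le\Delta^2$, and

$$
S_{1_K}(\rho_-)\le\Delta^2\le S_{1_K}(\rho_+). \tag{3}
$$

The upper bound of the theorem is trivial if $\rho_+=1$. Otherwise take $g=g_{B/\rho_+}$, which is log-concave with mean $1-\alpha$. It satisfies $S_g(\rho_+)=\Delta^2$ and $W_1(g)+W_2(g)\le\min(\kappa,\kappa_B/\rho_+)^2$. Theorem 2 completes the proof. ∎

#### Proof and Lemmas for Theorem 2

All constants in this part are absolute. We write $\|\cdot\|_*$ for the nuclear norm and $\|F\|_2=(\mathrm E|F|^2)^{1/2}$. All projections are orthogonal.

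The idea is as follows. If $W_1+W_2$ is small, log-concavity forces the Hessian of a smoothed version of $g$ to lie mostly in a small random subspace. Lemma 2 shows that a Gaussian matrix cannot lie in small random subspaces on both sides at once. Lemmas 3 and 4 use this to lower the Hermite degree one step at a time, at constant cost per step.

**Lemma 1.** *For a matrix $A$ and $D\succeq0$, the projection $R$ onto the positive eigenspace of $AA^t-D^2$ satisfies $|(I-R)A|^2+|RD|^2\le\|DA\|_*$.*

*Proof.* With $N=(AA^t)^{1/2}$, the left side equals $\frac12(|N|^2+|D|^2-\|N^2-D^2\|_*)$. The inequality of Powers and Størmer (1970) states that $|N-D|^2\le\|N^2-D^2\|_*$ for $N,D\succeq0$. So the left side is at most $\operatorname{tr}(DN)\le\|DN\|_*=\|DA\|_*$. ∎

The next lemma is a robust relative of results of Flanders (1962) on linear spaces of low-rank matrices. The comparison of two rotated pairs in its proof adapts the no-cloning argument of Wootters and Zurek (1982).

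**Lemma 2.** *Let $w,w'$ be independent standard normal vectors. Let the matrix $Y(w)$ be linear in $w$ with $\|Y\|_2\le1$, and let $P_1(w),P_2(w)$ be projections. If $\|P_1(w)Y(w')\|_2\le\varepsilon$ and $\|Y(w')P_2(w)\|_2\le\varepsilon$, then*

$$
\|P_1(w)Y(w)P_2(w)\|_2^2\le6\varepsilon^{1/3}.
$$

*Proof.* We may assume $0<\varepsilon\le1$. Put $D_1=(\mathrm EYY^t)^{1/2}$ and $D_2=(\mathrm EY^tY)^{1/2}$. Define the seminorms $[A]_1=\|D_1A\|_*$ and $[A]_2=\|AD_2\|_*$, both at most $|A|$. The hypotheses say that $\|D_jP_j\|_2\le\varepsilon$. By Cauchy–Schwarz, $F=P_1YP_2$ therefore satisfies $\mathrm E[F]_j\le\varepsilon$ for $j=1,2$.

Let $X(w)$ be the Hermite component of $F$ of degree one. Then $\|X\|_2\le1$ and $\|F\|_2^2=\mathrm E\langle F,Y\rangle=\mathrm E\langle X,Y\rangle$. The function $(U_sF-U_{-s}F)/(2s)$ differs from $X$ by at most $s^2$ in $L^2$. Jensen's inequality with $s=\varepsilon^{1/3}$ gives

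$$
\mathrm E[X]_j\le\varepsilon/s+s^2=2\varepsilon^{2/3}.
$$

Lemma 1, applied to $X$ and $X^t$, now yields projections $R_1(w),R_2(w)$ with

$$
\|(I-R_1)X\|_2+\|R_1D_1\|_2\le2\varepsilon^{1/3},\qquad \|X(I-R_2)\|_2+\|D_2R_2\|_2\le2\varepsilon^{1/3}. \tag{4}
$$

The vectors $w_\pm=(w\pm w')/\sqrt2$ are again independent and standard normal. Write $X_\pm=X(w_\pm)$, $Y_\pm=Y(w_\pm)$ and $R=R_1(w)$. Since $X$ and $Y$ are linear,

$$
\langle X(w),Y(w)\rangle=\langle(I-R)X(w),Y(w)\rangle+\langle X(w'),RY(w')\rangle+\langle RX_+,Y_-\rangle+\langle RX_-,Y_+\rangle .
$$

As $\|RY(w')\|_2=\|R_1D_1\|_2$, the first two terms together have expectation at most $2\varepsilon^{1/3}$ by (4). For the third term,

$$
|\langle RX_+,Y_-\rangle|\le|X_+\{I-R_2(w_+)\}|\,|Y_-|+|X_+|\,|Y_-R_2(w_+)| .
$$

By (4) and the independence of $w_+$ and $w_-$, this has expectation at most $2\varepsilon^{1/3}$. The fourth term is treated in the same way. ∎

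For an $n\times n$ matrix $\Theta\succeq0$, let $\Theta_j$ denote its action on the $j$th factor of $(\mathbb R^n)^{\otimes k}$. These operators commute, so we can define

$$
\Gamma(\Theta)=\sum_j\Theta_j,\qquad \Gamma'(\Theta)=\sum_j\Theta_j-\max_j\Theta_j .
$$

Indicators of inequalities for such operators denote spectral projections.

**Lemma 3.** *Let $Y(w)\in(\mathbb R^n)^{\otimes k}$ be linear in $w$ with $\|Y\|_2\le1$. Let $\Theta(w)\succeq0$ be bounded, and suppose $\mathrm E\langle Y,\Gamma(\mathrm E\Theta)Y\rangle\le\ell$ with $\ell>0$. Then, for all $t>0$,*

$$
\big\|1\{\Gamma'(\Theta(w))>t\ell\}\,Y(w)\big\|_2\le8t^{-1/12}.
$$

*Proof.* Take numbers $s_1,\dots,s_k\ge0$ with sum $s$, and suppose $s'=s-\max_js_j>0$. For a uniformly random subset $J$ of the indices, let $s_J=\sum_{j\in J}s_j$ and $M=\min(s_J,s_{J^c})$. Then $M\le s'$ and

$$
s\,\mathrm EM\ge\mathrm E(s_Js_{J^c})=\tfrac14\sum_js_j(s-s_j)\ge ss'/4 .
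$$

Hence $\mathrm P(M>s'/8)\ge1/7$. Applied to the joint eigenvalues of the $\Theta_j$, this gives

$$
1\{\Gamma'(\Theta)>t\ell\}\preceq7\,\mathrm E_J(P_JP_{J^c}),\qquad P_J=1\Big\{\sum_{j\in J}\Theta_j>t\ell/8\Big\}.
$$

For fixed $J$, view $Y$ as a matrix with row indices from the factors in $J$ and column indices from those in $J^c$. Markov's inequality gives $\|P_J(w)Y(w')\|_2^2\le8/t$, and likewise for $J^c$. By Lemma 2, the squared norm in the statement is at most $42(8/t)^{1/6}\le64t^{-1/6}$. ∎

Call $\psi:\mathbb R^n\to\mathbb R$ *smooth* if it has bounded derivatives of all orders. The symmetric tensor $T_k(\psi)=\mathrm E\nabla^k\psi/\sqrt{k!}$ then satisfies $|T_k(\psi)|^2=W_k(\psi)$. The greedy elimination in the next proof was suggested by the pendant pair construction of Queyranne (1998).

**Lemma 4.** *Let $\psi$ be smooth, and let $\Theta(x)$ be measurable with $0\preceq\Theta(x)\preceq I$ and mean $\bar\Theta$. Suppose there are bounded measurable $f_0,f_1\ge0$ such that, for all $x$ and all matrices $A$,*

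$$
|\langle\nabla^2\psi(x),A\rangle|\le f_0(x)|A|+f_1(x)|\Theta(x)^{1/2}A|. \tag{5}
$$

*Then, with an absolute constant $C_0$ and for all $k\ge2$ and $\ell>0$,*

$$
\big|1\{\Gamma'(\bar\Theta)\le\ell\}\,T_k(\psi)\big|\le C_0^{k-2}\big(\|f_0\|_2+\ell^{1/24}\|f_1\|_2\big).
$$

*Proof.* Let $\Pi=1\{\bar\Theta>\ell\}$. We use induction on $k$.

For $k=2$, we have $\Gamma'(\bar\Theta)=\min(\bar\Theta_1,\bar\Theta_2)$. By symmetry, the left side is at most $|(I-\Pi)\mathrm E\nabla^2\psi|$. If $A=(I-\Pi)A$ and $|A|=1$, then $\mathrm E|\Theta^{1/2}A|^2\le\min(\ell,1)\le\ell^{1/12}$. Taking expectations in (5) proves the claim.

Let $k\ge3$. Since $\Gamma'(\bar\Theta)$ commutes with permutations of the factors, it suffices to bound $\langle T_k(\psi),A\rangle$ for symmetric unit tensors $A$ in the range of $1\{\Gamma'(\bar\Theta)\le\ell\}$. In an eigenbasis of $\bar\Theta$, each nonzero entry of $A$ has at most one index in the range of $\Pi$. Split $A=A_0+A_1$ according to the number of such indices. Both parts are symmetric. To treat $A_i$, set

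$$
(Q,\Lambda)=\begin{cases}\big((1-1/k)^{1/2}I,\ k^{-1/2}I\big),&i=0,\\ (I-\Pi,\ \Pi),&i=1.\end{cases}
$$

Since $Q^2+\Lambda^2=I$, the vector $Qx+\Lambda w$ is standard normal for independent standard normal $x$ and $w$. Define

$$
\psi_w(x)=\psi(Qx+\Lambda w),\qquad \Theta_w(x)=Q\,\Theta(Qx+\Lambda w)\,Q .
$$

As $Q$ is a contraction, this pair satisfies (5) with the functions $f_j(Qx+\Lambda w)$. Moreover, $\bar\Theta_w=\mathrm E_x\Theta_w(x)$ has mean $Q\bar\Theta Q\preceq\bar\Theta$.

Let $\mathcal J=\sqrt k\,Q^{\otimes(k-1)}\otimes\Lambda$, and let $Y(w)$ be the tensor $\mathcal JA_i$ with its last index contracted against $w$. Gaussian integration by parts gives $\mathrm E\{T_{k-1}(\psi_w)\otimes w\}=\mathcal JT_k(\psi)$. Consequently,

$$
\mathrm E\langle T_{k-1}(\psi_w),Y(w)\rangle=\langle T_k(\psi),\mathcal J^2A_i\rangle=\lambda_i\langle T_k(\psi),A_i\rangle , \tag{6}
$$

where $\lambda_0=(1-1/k)^{k-1}\ge1/e$ and, by symmetry of both tensors, $\lambda_1=1$. In the same way, $\|Y\|_2^2=\lambda_i|A_i|^2\le1$.

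The tensor $Y$ lies in the range of $1\{\Gamma(\bar\Theta)\le2\ell\}$. For $i=0$ this holds because all eigenvalues involved are at most $\ell$. For $i=1$ it holds because the factor carrying the largest eigenvalue has been removed. Thus Lemma 3 applies to $Y$ and $\bar\Theta_w$ with $2\ell$ in place of $\ell$. Write $Y=\sum_{j\ge0}Y_j$, where

$$
Y_0=1\{\Gamma'(\bar\Theta_w)\le2\ell\}Y,\qquad Y_j=1\{2^j\ell<\Gamma'(\bar\Theta_w)\le2^{j+1}\ell\}Y\quad(j\ge1).
$$

Lemma 3 gives $\|Y_j\|_2\le9\cdot2^{-j/12}$. Apply the induction hypothesis to $\psi_w$ at level $2^{j+1}\ell$, and then Cauchy–Schwarz in $w$:

$$
\mathrm E|\langle T_{k-1}(\psi_w),Y_j\rangle|\le9\cdot2^{(1-j)/24}\,C_0^{k-3}\big(\|f_0\|_2+\ell^{1/24}\|f_1\|_2\big).
$$

Summing over $j$ and $i$ and using (6) closes the induction with $C_0=9(e+1)\sum_{j\ge0}2^{(1-j)/24}$. ∎

**Lemma 5.** *Let $\psi$ be smooth with $\|\nabla^2\psi\|_2\le1$. Suppose $\mathrm E\|D\nabla^2\psi\|_*\le\varepsilon$ for every fixed $D\succeq0$ with $|D|=1$. Then $W_k(\psi)\le C^k\varepsilon^{1/12}$ for all $k\ge2$.*

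*Proof.* We may assume $0<\varepsilon\le1$ and $T=T_k(\psi)\ne0$. View $T$ as an $n\times n^{k-1}$ matrix and take $D=(TT^t)^{1/2}/|T|$. Let $\Theta(x)$ be the projection of Lemma 1 for $A=\nabla^2\psi(x)$.

Then (5) holds with $f_0=|(I-\Theta)\nabla^2\psi|$ and $f_1=|\nabla^2\psi|$. Lemma 1 gives $\|f_0\|_2^2\le\varepsilon$ and $\operatorname{tr}(\bar\Theta D^2)\le\varepsilon$. By symmetry of $T$, it follows that $\langle T,\Gamma(\bar\Theta)T\rangle\le k\varepsilon|T|^2$. Markov's inequality and Lemma 4 yield

$$
|T|/\sqrt2\le\big|1\{\Gamma'(\bar\Theta)\le2k\varepsilon\}T\big|\le C_0^{k-2}\{\varepsilon^{1/2}+(2k\varepsilon)^{1/24}\}. \qquad ∎
$$

*Proof of Theorem 2.* Write $\sigma^2=\operatorname{Var}g$ and $\omega^2=W_1(g)+W_2(g)$, so that $\omega\le\sigma\le1/2$. Assume $\sigma>0$.

The function $h=U_{1/\sqrt2}\,g$ is smooth, positive and log-concave. Also, $h(x)e^{|x|^2/2}$ is a Laplace transform and hence log-convex. So $V=-\log h$ satisfies $0\preceq\nabla^2V\preceq I$. Decompose

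$$
\nabla^2h=F_2-F_1,\qquad F_1=h\nabla^2V\succeq0,\qquad F_2=\nabla h\nabla h^t/h\succeq0 .
$$

We first bound $\mathrm E|F_j|$. The Hermite expansion gives $\|\nabla^2h\|_2\le\sigma$, and shows that $\|\nabla h\|_2^2$ and $\operatorname{Var}h$ are at most $\sigma^2/2$. Since $\nabla h(x)=\mathrm E_z[z\,g\{(x+z)/\sqrt2\}]$, Bessel's inequality gives $|\nabla h|^2\le h$. With Chebyshev's inequality,

$$
\mathrm E|F_2|\le4\|\nabla h\|_2^2+\mathrm P(h<1/4)\le10\sigma^2\le5\sigma,\qquad \mathrm E|F_1|\le6\sigma .
$$

Next we bound $|\mathrm EF_j|$. By Brascamp and Lieb (1976), a law with density $e^{-\Psi}$ and $\nabla^2\Psi\succ0$ has covariance at most the mean of $(\nabla^2\Psi)^{-1}$. Let $\nu$ have density $h/\mathrm Eh$ relative to the standard normal law, and put $d=\mathrm E\nabla h$. Then

$$
I+\frac{\mathrm E\nabla^2h}{\mathrm Eh}-\frac{dd^t}{(\mathrm Eh)^2}=\operatorname{Cov}_\nu(x)\preceq\mathrm E_\nu(I+\nabla^2V)^{-1}\preceq I-\frac{\mathrm EF_1}{2\,\mathrm Eh}.
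$$

Hence $0\preceq\mathrm EF_1\preceq4dd^t-2\,\mathrm E\nabla^2h$. Both $|d|$ and $|\mathrm E\nabla^2h|$ are at most $\omega/\sqrt2$. It follows that $|\mathrm EF_1|\le3\omega$ and $|\mathrm EF_2|\le4\omega$.

For $D,F\succeq0$, apply Hölder's inequality for Schatten norms with exponents $4,2,4$ to $D^{1/2}(D^{1/2}F^{1/2})F^{1/2}$. This gives $\|DF\|_*^2\le|D|\operatorname{tr}(DF)\,|F|$. For fixed $D$ with $|D|=1$, we conclude that

$$
\mathrm E\|D\nabla^2h\|_*\le\sum_{j=1}^2\big(|\mathrm EF_j|\;\mathrm E|F_j|\big)^{1/2}\le9(\omega\sigma)^{1/2}.
$$

Apply Lemma 5 to $h/\sigma$ and use $W_k(g)=2^kW_k(h)$. For an absolute $C_1\ge1$, we obtain $W_k(g)\le C_1^k(\omega/\sigma)^{1/24}\sigma^2$. This also holds for $k=1$, and it shows that $\omega>0$. With $\rho_0=1/(2C_1)$, summation gives

$$
S_g(\rho_0)\le(\omega^2)^{1/48}S_g(1)^{47/48}.
$$

The same argument applies to $U_{\sqrt\rho}\,g$, whose weight at degrees one and two is at most $\omega^2$. Thus $S_g(\rho_0\rho)\le(\omega^2)^{1/48}S_g(\rho)^{47/48}$ for all $\rho\in(0,1]$.

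The function $\vartheta(s)=\log\{S_g(\rho_0^s)/\omega^2\}$ is convex, with $\vartheta(0)\ge0$ and $\vartheta(j)\le(47/48)^j\vartheta(0)$ at the integers. For $s\in[0,1]$, convexity gives

$$
\vartheta(j+s)\le(47/48)^j(1-s/48)\,\vartheta(0)\le e^{-(j+s)/48}\,\vartheta(0).
$$

This is the assertion with $a=1/\{48\log(1/\rho_0)\}$. ∎

#### Proof for Theorem 3

*Lower bound.* Write $S=S_{1_K}$. We may assume $\Delta^2\le u^{-1/2}$, so that $S(\rho_-)\le u^{-1/2}$ by (3). As in De et al. (2022), we combine bounds on the inradius and on the Gaussian surface area $\operatorname{surf}(K)$.

Since $\alpha<1/2$, the origin is interior to $K$. Let $r_K$ be its distance to the boundary. Then $K\subset\{\nu^tx\le r_K\}$ for some unit vector $\nu$, so $U_{\sqrt{\rho_-}}1_K\le1/2$ wherever $\nu^tx\ge r_K/\sqrt{\rho_-}$. Hence

$$
S(\rho_-)\ge(1/2-\alpha)^2\,\Phi(-r_K/\sqrt{\rho_-}),
$$

which forces $r_K\ge c(\log u)^{1/2}$.

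Hölder's inequality gives $S(\rho_-^s)\le S(1)^{1-s}S(\rho_-)^s\le S(1)/2$ for $s=C/\log u$. The inequality of Ledoux (1994) states that

$$
S(1)-S(\rho)\le(2\pi)^{-1/2}\arccos(\rho)\operatorname{surf}(K).
$$

Taking $\rho=\rho_-^s$ yields $\operatorname{surf}(K)\ge c(\log u)^{1/2}$.

By the divergence theorem, $\operatorname{tr}H$ is the Gaussian surface integral of $x^t\nu(x)$, where $\nu(x)$ is the outer normal. So $\operatorname{tr}H\ge r_K\operatorname{surf}(K)\ge c\log u$. Finally, $\Delta\ge\rho_-\kappa\ge\rho_-\operatorname{tr}(H)/(2u)^{1/2}$.

*Upper bound.* We use a random polytope in the manner of Nazarov (2003). Fix $\rho<1$ with $\rho_+\le\rho$. Let $N=u^A$ for a large fixed integer $A$, and let $\theta_1,\dots,\theta_N$ be independent $\mathcal N_u(0,I)$. Let $f$ be the indicator of $\{x:\max_j|\theta_j^tx|\le t\sqrt u\}$.

The mean of $f$ over $\theta$ is $\bar f(x)=G_N(t\sqrt u/|x|)$, where $G_N(s)=\{1-2\Phi(-s)\}^N$. Choose $t$ so that $\mathrm E\bar f=1-\alpha$. Then $t^2\sim2\log N$. Since

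$$
sG_N'(s)\le s(1+s)\min(1,Ne^{-s^2/2})\le C\log N,
$$

the Gaussian Poincaré inequality gives $\operatorname{Var}\bar f\le C(\log u)^2/u$.

Let $x,x'$ be standard normal vectors with cross-covariance $\rho I$. Outside an event of probability $Ce^{-cu}$, both $|x\pm x'|^2$ are at most $(3+\rho)u$. In that case

$$
\operatorname{Cov}_\theta\{f(x),f(x')\}\le N\,\mathrm P_\theta\big(|\theta_1^tx|>t\sqrt u,\ |\theta_1^tx'|>t\sqrt u\big)\le2Ne^{-2t^2/(3+\rho)} .
$$

The right side is $N^{1-4/(3+\rho)+o(1)}$. Averaging over $x,x'$ shows that $\mathrm E_\theta\|U_{\sqrt\rho}(f-\bar f)\|_2^2\le u^{-4}$ when $A$ and $u$ are large.

Fix a realization that satisfies this bound. Its Gaussian measure is within $u^{-2}$ of $1-\alpha$. Dilating it to a set $K$ of measure exactly $1-\alpha$ changes the indicator by at most $u^{-1}$ in $L^2$. By (3), $\Delta\le(\operatorname{Var}\bar f)^{1/2}+2/u$. ∎

#### Proof for Theorem 4

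Define

$$
N(x)=\sup_{\mathbf c\in\mathcal C}\frac{\mathbf c^tx}{t_{\mathbf c}(\mathbf c^t\boldsymbol\Sigma_0\mathbf c)^{1/2}},\qquad \|x\|_K=\max\{N(x),N(-x)\}.
$$

Each $t_{\mathbf c}$ is at least $z_{1-\alpha}$, so the Poincaré inequality bounds the variance of $\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|_K$ by $z_{1-\alpha}^{-2}$. This variable is at most one with probability at least $1-2\alpha$, so its mean is bounded. Since $\boldsymbol\Sigma_0\succeq cI$, Jensen's inequality gives $\mathrm E\|\zeta\|_K=O(1)$ for every centered Gaussian vector $\zeta$ with covariance $\preceq CI$.

Let $\mathbf V_i=\mathbf R_i+\mathbf Z_i\mathbf G\mathbf Z_i^t$, $\mathbf b_i^t=\mathbf h_i^t\mathbf G\mathbf Z_i^t\mathbf V_i^{-1}$ and $\mathbf d_i^t=\mathbf l_i^t-\mathbf b_i^t\mathbf X_i$. As a function of the variance components, the BLUP is

$$
(\mathbf l_i^t\boldsymbol\beta)_{i\le m}+\big\{\operatorname{diag}(\mathbf b_i^t)+(\mathbf d_1,\dots,\mathbf d_m)^t(\mathbf X^t\mathbf V^{-1}\mathbf X)^{-1}\mathbf X^t\mathbf V^{-1}\big\}(\mathbf y-\mathbf X\boldsymbol\beta).
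$$

On a small fixed cube around $\boldsymbol\delta$, every derivative of the matrix in braces has bounded operator norm. So every derivative of $\tilde{\boldsymbol\mu}$ of positive order has bounded mean seminorm.

By the fundamental theorem of calculus in each coordinate, the supremum of the seminorm of a function over the cube is at most a constant times the sum of the integrated seminorms of its derivatives of orders $0,\dots,r$. Applying this to the first derivatives of $\tilde{\boldsymbol\mu}$ and using (B3) gives $\|\hat{\boldsymbol\mu}-\tilde{\boldsymbol\mu}\|_K=O_p(m^{-1/2})$.

By (B3), the two coverage events can then differ only if $N(\tilde{\boldsymbol\mu}-\boldsymbol\mu)$ lies within $O_p(m^{-1/2})$ of one. It remains to show that $G(s)=\mathrm P(\xi\in sK)$ satisfies $G(1+\tau/\sqrt m)\to1-\alpha$ for every real $\tau$.

The function $G$ is increasing and log-concave, with $G'(1)=\operatorname{tr}H\le(2u)^{1/2}\kappa=o(\sqrt m)$. This settles $\tau\ge0$. Furthermore,

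$$
G(s)=(2\pi)^{-u/2}s^u\int_Ke^{-s^2|x|^2/2}\,dx
$$

is analytic where $\operatorname{Re}s^2>0$, with $|G(s)|\le(|s|^2/\operatorname{Re}s^2)^{u/2}$. So $\tau\mapsto G(1+\tau/\sqrt m)$ is eventually uniformly bounded on each complex disc. Vitali's theorem extends the convergence to $\tau<0$. ∎

#### Proof for Proposition 1

Write $K=\bigcap_j\{\nu_j^tx\le t\}$ with unit vectors $\nu_j$, so that $\sum_j\nu_j\nu_j^t\preceq\lambda I$. Let $p_j$ be the conditional probability of $K$ given $\nu_j^t\xi=t$, and omit indices with $p_j=0$. Let $\bar x_j$ be the Gaussian barycenter of the $j$th facet. Cauchy–Schwarz gives $p_j|\bar x_j|^2\le t^2+1$.

By the divergence theorem, $b=-\varphi(t)\sum_jp_j\nu_j$ and $H=\varphi(t)\sum_jp_j\bar x_j\nu_j^t$. Hence

$$
\kappa^2\le\lambda\varphi(t)^2\sum_jp_j^2\big(1+|\bar x_j|^2/2\big)\le\lambda\varphi(t)^2\,\frac{3+t^2}{2}\sum_jp_j .
$$

As in Nazarov (2003), the outward half-cylinders over the facets are disjoint and lie outside $K$, up to null sets. So $\Phi(-t)\sum_jp_j\le\alpha$. The claim follows from $\varphi(t)\le(1+t)\Phi(-t)$ and $\alpha<1/2$. ∎

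#### Proof for Proposition 2

Put $s_1=\sigma_e^2/n_0$, $s_2=\sigma_v^2+s_1$ and $g=s_1(1-s_1/s_2)$. With probability tending to one, REML coincides with the analysis of variance estimator. For that estimator, $\hat s_1/s_1$ and $\hat s_2/s_2$ are independent $\chi^2$ variables divided by their degrees of freedom, $m(n_0-1)$ and $m-1$.

The BLUP error is independent of all error contrasts. It is therefore independent of $(\hat s_1,\hat s_2)$ and of $\hat{\boldsymbol\mu}-\tilde{\boldsymbol\mu}=(\hat\gamma-\gamma)(\bar y_i-\bar y)_{i\le m}$, which has norm $O_p(1)$. The estimator of KKS equals $\{\hat g+O_p(m^{-1})\}I$ plus a nonnegative $O_p(1)$ multiple of $\mathbf 1\mathbf 1^t/m$. Thus

$$
|\widehat{\boldsymbol\Sigma}^{-1/2}(\hat{\boldsymbol\mu}-\boldsymbol\mu)|^2=(g/\hat g)\,\chi^2_m+O_p(1),
$$

where the $\chi_m^2$ variable is independent of $\hat g$.

The derivatives of $\log g$ with respect to $\log s_1$ and $\log s_2$ are $1-\eta$ and $\eta$. By the delta method, the quadratic form, centered at $m$ and divided by $(2m)^{1/2}$, is asymptotically normal with mean zero and variance $1+\eta^2+(1-\eta)^2/(n_0-1)$. Since $(\chi^2_{m,1-\alpha}-m)/(2m)^{1/2}\to z_{1-\alpha}$, the result follows. ∎

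## References

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. *Ann. Statist.* 32.

De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. *ITCS 2022*; arXiv:2109.03107.

De, A. and Servedio, R. A. (2019). Kruskal–Katona for convex sets, with applications. arXiv:1911.00178.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.

Henderson, C. R. (1950). Estimation of genetic parameters. *Ann. Math. Statist.* 21.

Keller, N. and Kindler, G. (2013). Quantitative relation between noise sensitivity and influences. *Combinatorica* 33.

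Keller, N., Mossel, E. and Sen, A. (2014). Geometric influences II: Correlation inequalities and noise sensitivity. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Kramlinger, P., Krivobokova, T. and Sperlich, S. (2023). Marginal and conditional multiple inference for linear mixed model predictors. *J. Amer. Statist. Assoc.* 118. Statements cited here refer to arXiv:1812.09250.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

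Queyranne, M. (1998). Minimizing symmetric submodular functions. *Math. Programming* 82.

Reluga, K., Lombardía, M. J. and Sperlich, S. (2023). Simultaneous inference for linear mixed model parameters with an application to small area estimation. *Int. Stat. Rev.* 91; arXiv:1903.02774.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Stat. Soc. B* 45.

Wootters, W. K. and Zurek, W. H. (1982). A single quantum cannot be cloned. *Nature* 299.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105.
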